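# The Cost of Chasing Inconsistent Tables with Nulls and Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent and Spyratos give each tuple one of the values true, false, inconsistent or unknown, relative to a table with nulls and a set $\mathcal{FD}$ of functional dependencies. For a table with $n$ rows and at most $\delta$ conflicting values per cell, they compute the true and the inconsistent tuples in time $O(n^3\delta^{3|\mathcal{FD}|})$. Their later multi-valued chase represents these tuples in time $O(n^3\delta^2)$.

We show that, for any fixed set of dependencies, a linear-size representation is computed deterministically in time $\tilde O(n)$, $\tilde O(n^{3/2})$, $\tilde O(n^{5/3})$, $\tilde O(n^{9/5})$ or $\tilde O(n^2)$, according to the shapes of the left-hand sides, and faster when $\delta$ is small. For each superlinear shape we give a set of dependencies on which our exponent is optimal in every range $\delta\le n^\gamma$. Optimality is among combinatorial algorithms and assumes the combinatorial clique hypothesis. The same lower bounds hold unconditionally for monotone circuits. We also treat false tuples, and consistent answers to queries whose condition is a conjunction of comparisons with constants.

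**Keywords:** Inconsistent database · Functional dependency · Null value · Chase · Fine-grained complexity

## 1 Introduction

A table assembled from several sources usually has missing values and violates some of its dependencies. Consider the following shipping records, with dependencies $Id\to Town$, $Id\to Carrier$ and $Town\ Carrier\to Fee$.

| row | Id | Town | Carrier | Fee |
|---|---|---|---|---|
| 1 | $o_1$ | Lyon | Post | |
| 2 | $o_1$ | Nice | Rail | |
| 3 | $o_2$ | Lyon | Rail | 9 |

The classical chase fails on the first two rows. The semantics of Laurent and Spyratos [10] keeps both towns and both carriers for the order $o_1$. The combination (Lyon, Rail) is then available to $o_1$, which inherits the fee 9 from row 3. Thus conflicts enable inferences, and these may create further conflicts.

The main algorithmic result of [10] (Proposition 4 and Section 4.4) is that the true and the inconsistent tuples can be computed in time $O(n^3\delta^{3|\mathcal{FD}|})$. Here $n$ is the number of rows, and $\delta$ is the largest number of values that a dependency associates with one left-hand value. The best general bound we know is $O(n^3\delta^2)$, for the *m-Chase* of the same authors [11], [12, Section 2.3]. As $\delta$ can be of order $n$, this is $O(n^5)$ in the worst case.

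Our bounds depend on the left-hand sides as follows. Call an attribute *derived* if it is the right-hand side of some dependency, and *base* otherwise. Let $d(X)$ be the number of derived attributes in $X$, and define $\theta(X)$ by Figure 1.

| Shape of the left-hand side $X$ | $\theta(X)$ | $1+d(X)\theta(X)$ |
|---|---|---|
| a single attribute, or base attributes only | $0$ | $1$ |
| one derived attribute, and base attributes | $1/2$ | $3/2$ |
| two derived attributes, no base attribute | $1/3$ | $5/3$ |
| two derived attributes, and base attributes | $2/5$ | $9/5$ |
| $d\ge3$ derived attributes | $1/d$ | $2$ |

*Figure 1. The shapes and their worst-case exponents.*

We put
$$\mathrm{cost}(n,\delta)=n+\sum_{X\to A\in\mathcal{FD}} n\cdot\min\big(\delta,\,n^{\theta(X)}\big)^{d(X)}.$$

Our contributions are the following.

1. For every fixed set of dependencies, cyclic or not, we compute a linear-size representation of the true and the inconsistent tuples in time $\tilde O(\mathrm{cost}(n,\delta))$ (Theorem 1). This is never more than $\tilde O(n^2)$. It is $\tilde O(n^{5/3})$ when left-hand sides have at most two attributes.
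2. For each shape with $\theta>0$, we give one acyclic set of dependencies for which the exponent is optimal in every range $\delta\le n^\gamma$ (Theorem 2). This holds among combinatorial algorithms under the combinatorial clique hypothesis. The lower bound also holds unconditionally for monotone circuits.
3. We decide whether a tuple is false with at most one more run of the algorithm. Under the same hypothesis, combinatorial algorithms need the full worst-case exponent for this task even on consistent tables (Proposition 1).
4. We represent the consistent answers of [10] within the bound of item 1, for conjunctions of comparisons with constants (Proposition 2).

Section 2 recalls the model, and Section 3 describes its semantics by set-valued cells. Section 4 gives the algorithm, and Section 5 the lower bounds. Section 6 deals with query answering, and Section 7 concludes. The longer proofs are in the appendices.

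## 2 The Model

### 2.1 Tables and Dependencies

The definitions are those of [10], which builds on the partition model [14]. The universe $U$ is a finite set of attributes. We tag constants by their attribute, so the domains $dom(A)$ are disjoint. A *tuple* $t$ assigns a constant $t.A\in dom(A)$ to each $A$ in a nonempty set $sch(t)\subseteq U$. A *table* $D$ is a finite set of tuples, listed as rows $t_1,\dots,t_n$. Dependencies have the form $X\to A$ with $X\neq\emptyset$ and $A\notin X$. We write $\Delta=(D,\mathcal{FD})$, and $\Delta_t$ for $\Delta$ with $t$ appended as row $n+1$.

Let $\mu$ map constants to subsets of $\mathbb N$, and let $\mu(t)=\bigcap_{A\in sch(t)}\mu(t.A)$. We write $\mu\models\Delta$ if

- $\mu(t_i)\ne\emptyset$ for every $i$, and
- for every $X\to A$ in $\mathcal{FD}$, every $x$ over $X$ and every $a\in dom(A)$, $\mu(x)\cap\mu(a)\neq\emptyset$ implies $\mu(x)\subseteq\mu(a)$.

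### 2.2 Truth Values

A tuple $t$ is *potentially true*, written $\Delta\vdash t$, if $\mu(t)\neq\emptyset$ whenever $\mu\models\Delta$. Its *closure* $t^+$ is the set of constants $a$ such that $\mu(t)\subseteq\mu(a)$ whenever $\mu\models\Delta$. It is *potentially false* if $t^+$ contains two constants of one domain.

The tuple is *true* if it is only potentially true, and *false* if it is only potentially false. It is *inconsistent* if it is both, and *unknown* if it is neither. We call $\Delta$ *consistent* if no tuple is inconsistent.

The parameter $\delta=\delta(\Delta)$ is the maximum of $1$ and of the numbers $|\{a\in dom(A):\Delta\vdash xa\}|$, for $X\to A$ in $\mathcal{FD}$ and $x$ over $X$.

Unless stated otherwise, $U$ and $\mathcal{FD}$ are fixed. A constant occupies one word of a RAM, dictionaries are balanced search trees, and $\tilde O$ hides factors polylogarithmic in $n$.

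## 3 Semantics

We use set-valued cells, as the m-Chase does [11]. A *family* $S$ assigns a set $S_i(A)\subseteq dom(A)$ to each row $i$ and attribute $A$. Rows $i$ and $j$, possibly equal, *match on $X$* if $S_i(B)\cap S_j(B)\ne\emptyset$ for every $B\in X$.

**Definition 1.** A family $S$ is *closed* if $t_i.A\in S_i(A)$ whenever $t_i.A$ is defined, and if, for each $X\to A$ in $\mathcal{FD}$, rows that match on $X$ have the same $A$-set.

The family of full domains is closed, and an intersection of closed families is closed. Hence there is a least closed family $S^*$. A tuple $t$ *lies in row $i$* if $t.A\in S^*_i(A)$ for all $A\in sch(t)$.

Shrinking a set creates no match. It follows that, for a base attribute $B$, the set $S_i^*(B)$ is $\{t_i.B\}$ if this value is defined and is empty otherwise.

**Lemma 1.**
1. $\Delta\vdash t$ if and only if $t$ lies in some row.
2. If $S^t$ is the least closed family of $\Delta_t$, then $t^+=\bigcup_A S^t_{n+1}(A)$.
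3. $\delta=\max(1,\max_{i,A}|S^*_i(A)|)$.

*Proof.* See Appendix A. □

Let $T$ be a set of attributes on which all sets of row $i$ are nonempty. Let $F_i(T)$ be the least set $F$ such that $A\in F$ whenever $X\to A$ is in $\mathcal{FD}$, $X\subseteq T\cup F$ and $S^*_i(A)\neq\emptyset$.

**Lemma 2.** Let $t$ have schema $T$ and lie in row $i$. Then $t$ is inconsistent if $|S_i^*(A)|\ge2$ for some $A\in F_i(T)$, and true otherwise.

*Proof.* See Appendix B. □

**Example 1.** In the introductory table, rows 1 and 2 both receive the sets $\{o_1\}$, {Lyon, Nice}, {Post, Rail} and $\{9\}$. The tuple (Nice, Post, 9) is true, since $F_1=\{Fee\}$ for its schema. The tuple $(o_1,9)$ is inconsistent, since for its schema $F_1$ contains $Town$. □

**Example 2.** Let $D=\{ab,ab',a'b\}$ and $\mathcal{FD}=\{A\to B,B\to A\}$; up to renaming, this is the table of [11, Example 7]. Every row receives $\{a,a'\}$ and $\{b,b'\}$, so $\Delta\vdash a'b'$. However, Algorithm 2 of [10] adds no tuple to $D$. So Lemma 3 of [10] fails for these cyclic dependencies, and we prove everything we need from the definitions. □

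## 4 Computing the Semantics

### 4.1 The Merging Procedure

For each attribute $B$ we maintain a partition of the rows into *$B$-classes*. Each class is *labelled* by one of its rows. The list $V_B(p)$ holds, without repetition, the values $t_i.B$ of the rows in the class labelled $p$. The *current family* gives each cell the values of its class.

A *request* $(A,i,j)$ asks that the $A$-classes of $i$ and $j$ be merged. It is *valid* if $S_i^*(A)=S_j^*(A)$. When a label is discarded by a merge, its list is kept and no longer changes.

Consider a dependency $X\to A$, where $X$ has derived attributes $B_1,\dots,B_d$ and set of base attributes $Z$. Put $z(i)=t_i.Z$, which is the empty tuple if $Z=\emptyset$. Rows with a null in $Z$ match no row on $X$, and we ignore them for this dependency.

A *version* of row $i$ is a record $(i;p_1,\dots,p_d)$ of the labels of its $B_1,\dots,B_d$-classes at some moment. Old versions are kept. Versions $(i;p_1,\dots,p_d)$ and $(j;q_1,\dots,q_d)$ *match* if $z(i)=z(j)$ and the lists $V_{B_r}(p_r)$ and $V_{B_r}(q_r)$ intersect for every $r$. Since nothing is erased, matching versions continue to match.

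Requests are produced by *link graphs*, one per dependency, defined in Section 4.2.

> **Algorithm 1.** Computing $S^*$
> 1. In every column, make each row a class. Record the initial lists and versions.
> 2. Build the link graphs and collect the requests they emit.
> 3. While a request $(A,i,j)$ is pending, remove it. If $i$ and $j$ are in different $A$-classes:
>    - move the rows of the class with fewer rows into the other class, which keeps its label;
>    - append the new values to the list of that label, and record the new versions;
>    - extend the link graphs and collect the requests they emit.
> 4. Return the classes and their lists.

**Lemma 3.**
1. Each row has $O(\log n)$ versions, the lists have total length $O(n\log n)$, and all merges together take time $\tilde O(n)$.
2. Suppose that only valid requests have been executed. Then the current family is contained in $S^*$, every list has length at most $\delta$, and rows with matching versions match on $X$ in $S^*$.

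*Proof.* The class of a row at least doubles when the row is moved, so a row is moved at most $\log_2 n$ times per column. A class has at most as many values as rows. Hence the work of a merge, and the number of values appended, can be charged to the rows moved. This proves (1).

Under the assumption of (2), $S^*_i(B)$ is the same for all rows $i$ of a $B$-class. Therefore $V_B(p)\subseteq S^*_p(B)$, and $S^*_i(B)=S^*_p(B)$ if row $i$ has ever had the $B$-label $p$. The three claims follow, the second by Lemma 1(3). □

### 4.2 Link Graphs

There may be quadratically many matching pairs, but we only need their connected components. We therefore encode the pairs as paths in a smaller graph.

**Definition 2.** A *link graph* for $X\to A$ is a directed graph that grows as versions and list entries appear. For each row $i$ it has a *source* $i^-$ without incoming edges and a *target* $i^+$ without outgoing edges. After each extension:

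- (L1) if there is a path from $i^-$ to $j^+$, then $i$ and $j$ have matching versions;
- (L2) if $i$ and $j$ have matching versions, then there is a path from $i^-$ to $j^+$ or from $j^-$ to $i^+$.

**Lemma 4.** In total time linear in the final size of a link graph, one can emit requests with the following properties. Each request is valid if all requests executed before its emission are valid. After each extension, any two rows with matching versions are joined by a chain of emitted requests.

*Proof.* Mark a node *forward* when it becomes reachable from a source, and *backward* when it can reach a target. Each mark is set once and then propagated along the incident edges, so marking takes linear time. With a forward node $v$, store a row $s(v)$ whose source reaches $v$, taking $s(i^-)=i$. Emit requests as follows:

- for an edge $u\to v$, emit $(A,s(u),s(v))$ as soon as $u$ is forward and $v$ is backward, after marks have been propagated;
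- emit $(A,s(j^+),j)$ when $j^+$ becomes forward.

In the first case, the sources of $s(u)$ and $s(v)$ reach a common target $j^+$. By (L1) and Lemma 3(2), both rows match $j$ in $S^*$, so both have the $A$-set $S^*_j(A)$. The second request is valid for the same reason.

A path $i^-=v_0,\dots,v_m=j^+$ gives the chain $i=s(v_0),\dots,s(v_m),j$. With (L2), this proves the last claim. □

**Lemma 5.** As long as only valid requests are executed, a link graph for $X\to A$ can be maintained in total time $\tilde O\big(n\min(\delta,n^{\theta(X)})^{d(X)}\big)$. This also bounds its size.

*Proof.* See Appendix C. □

The construction enumerates value combinations for lists of length up to about $n^{\theta}$. Longer lists are few, and each gets its own part of the graph. The exponent $9/5$ needs two more thresholds, one on the other derived column and one on the frequency of base values.

### 4.3 Complexity Issues

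**Theorem 1.** Fix $U$ and $\mathcal{FD}$, and let $D$ have $n$ rows.

1. Algorithm 1 computes $S^*$, stored in $O(n)$ words, in deterministic time $\tilde O(\mathrm{cost}(n,\delta(\Delta)))$.
2. Given $S^*$ and a schema $T$, the true tuples and the inconsistent tuples over $T$ are obtained in time $O(n)$. Each of the two sets is given as a union of at most $n$ Cartesian products of stored sets.
3. Given $S^*$ and a tuple $t$, time $\tilde O(n)$ suffices to decide whether $t$ is true, inconsistent or neither. In the last case, time $\tilde O(\mathrm{cost}(n+1,\delta(\Delta_t)))$ suffices to decide whether $t$ is false or unknown.

*Proof.* By Lemma 4 and induction on time, all requests are valid. Lemmas 3–5 then give termination and the time bound.

Suppose that, on termination, two rows match on $X$ in the current family, for some $X\to A$. Base columns are never merged, so the current versions of the two rows match. By Lemma 4, the rows are in the same $A$-class. Hence the current family is closed. It is contained in $S^*$, so it equals $S^*$. The final classes of a column hold at most $n$ values in total, which proves (1).

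For (2), consider the rows whose sets are nonempty on $T$. By Lemmas 1 and 2, the products $\prod_{A\in T}S_i^*(A)$ of these rows cover exactly the potentially true tuples over $T$. Each product consists entirely of true tuples or entirely of inconsistent tuples. A constant-time test on set sizes tells which.

For (3), search for a row in which $t$ lies, and apply Lemma 2. If there is none, run Algorithm 1 on $\Delta_t$ and apply Lemma 1(2). □

The algorithm of [10] lists the tuples explicitly. If $m\le|\mathcal{FD}|$ attributes are derived, each product has at most $\delta^m$ tuples, and $\mathrm{cost}(n,\delta)=O(n\delta^m)$. So the explicit lists are obtained in time $\tilde O(n\delta^{|\mathcal{FD}|})$. Up to logarithms, this is the cube root of the bound in [10].

When $U$ and $\mathcal{FD}$ are part of the input, one can use the all-pairs graph of Appendix C for every dependency. The time is then $n^2$ times a polynomial in $\log n$ and in the size of $(U,\mathcal{FD})$.

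## 5 Lower Bounds

### 5.1 Related Work

Set-valued cells merged by union occur in the m-Chase [11], and also in entity resolution [4, 5, 8]. Merging the smaller class into the larger is the device behind fast congruence closure, which gives a near-linear classical chase [7]. For star schemas, whose left-hand sides contain only base attributes, near-linear algorithms are given in [12].

Degree thresholds go back to Alon, Yuster and Zwick [3], whose bounds for 4-cycles and 6-cycles have the exponents $3/2$ and $5/3$. Whether some two given sets of rows contain a matching pair is a Boolean conjunctive query, to which general algorithms such as [1] apply. The chase needs more, namely the components of the matching relation, maintained while they enlarge that relation. Link graphs serve this purpose.

Our reductions use the clique embedding method of Lincoln, Vassilevska Williams and Williams [13] and of Fan, Koutris and Zhao [9]. We need embeddings that also control $\delta$.

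The *combinatorial clique hypothesis* states that, for all $\ell\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects an $\ell$-clique in an $N$-vertex graph in time $O(N^{\ell-\varepsilon})$. The word "combinatorial" is informal. It excludes algebraic methods such as fast matrix multiplication, and it includes Algorithm 1. Several stronger-looking hardness assumptions were refuted in 2026 by algebraic algorithms, but this one was not; see the discussion in [6].

For a lower bound free of hypotheses we use a theorem of Alon and Boppana [2]: for fixed $\ell\ge3$, a monotone Boolean circuit that detects $\ell$-cliques in $N$-vertex graphs has $\Omega(N^\ell/(\log N)^\ell)$ gates.

### 5.2 The Case of True Tuples

Fix a shape with $\theta>0$ and $d$ derived attributes. Let $X=B_1\cdots B_dZ$ if the shape has base attributes, and $X=B_1\cdots B_d$ otherwise. For $d\ge3$, either choice is allowed. Let
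$$\mathcal{FD}_X=\{C_1\to B_1,\ \dots,\ C_d\to B_d,\ X\to A\}.$$
The universe has one more attribute $E$. Let $t=ea$ be a fixed tuple over $EA$.

**Definition 3.** A *pattern* is a finite set $I=L\cup M$ with subsets
$$K_0\subseteq L\cap M,\qquad L_j\subseteq L,\qquad M_j\subseteq M,\qquad K_j\subseteq L_j\cup M_j\qquad(1\le j\le d),$$
where $K_0=\emptyset$ if $Z$ is absent, such that:

- (P1) $L\cap M\subseteq K_0\cup\bigcup_{j\ge1}(L_j\cap M_j\cap K_j)$;
- (P2) any two elements of $I$ lie together in one of the *bags* $L$, $M$, $L_j\cup K_j$, $M_j\cup K_j$.

Its parameters $(\ell,w,s)$ are $\ell=|I|$, the largest size $w$ of a bag, and the largest size $s$ of a set $K_j\setminus L_j$ or $K_j\setminus M_j$ with $j\ge1$.

**Lemma 6.** Fix a pattern with $w\ge2$. From an $N$-vertex graph $G$ one can build, in time $\tilde O(N^w)$, a table with $n=(2d+2)N^w$ rows and $\delta\le N^s$ under $\mathcal{FD}_X$. In this table, $t$ is true if $G$ has an $\ell$-clique and unknown otherwise.

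*Proof.* See Appendix D. □

**Lemma 7.** For every rational $\rho\in(0,\theta]$ there is a pattern with $w\ge2$, $s/w=\rho$ and $\ell=w+ds$.

*Proof.* We first treat $\rho=\theta$. In each case $L$ consists of the $u$'s and $M$ of the $v$'s, and both contain $x$ if it is mentioned. Condition (P1) concerns only $x$ and is immediate. Condition (P2) has to be checked only for pairs $u_iv_j$.

*One derived attribute, with $Z$.* Take $K_0=\{x\}$, $L_1=\{u_1\}$, $M_1=\{v_1\}$ and $K_1=\{u_1,v_1\}$. The parameters are $(3,2,1)$.

*Two derived attributes, without $Z$.* Take $K_0=\emptyset$ and
$$L_1=\{x,u_1\},\quad M_1=\{x,v_1\},\quad K_1=\{x,u_1,v_1\},$$
$$L_2=\{u_1,u_2\},\quad M_2=\{v_1,v_2\},\quad K_2=\{u_2,v_2\}.$$
The pair $u_1v_1$ lies in $K_1$. The other three pairs lie in $L_2\cup K_2$ or $M_2\cup K_2$. The parameters are $(5,3,1)$.

*Two derived attributes, with $Z$.* Take $K_0=\{x\}$, $L_1=L_2=\{u_1,u_2,u_3,u_4\}$ and
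$$M_1=\{v_1,v_2,v_3\},\quad K_1=\{u_1,u_2,v_1\},\qquad M_2=\{v_2,v_3,v_4\},\quad K_2=\{u_3,u_4,v_4\}.$$
The bags $L_j\cup K_j$ cover the pairs containing $v_1$ or $v_4$. The bags $M_j\cup K_j$ cover those containing $v_2$ or $v_3$. The parameters are $(9,5,2)$.

*Three or more derived attributes.* With indices modulo $d$, take $L=\{u_1,\dots,u_d\}$, $M=\{v_1,\dots,v_d\}$, $K_0=\emptyset$ and
$$L_j=L\setminus\{u_{j-1}\},\qquad M_j=M\setminus\{v_{j-1}\},\qquad K_j=\{u_j,v_j\}.$$
The pair $u_iv_j$ lies in $L_j\cup K_j$ unless $i\equiv j-1$. It lies in $M_i\cup K_i$ unless $j\equiv i-1$. Both exceptions together would make $d$ divide 2. The parameters are $(2d,d,1)$.

For general $\rho$, replace each element by $g$ copies. Then add $h$ new elements to $L$, $M$ and all $L_j,M_j,K_j$ with $j\ge1$. The result is a pattern with parameters $(g\ell+h,gw+h,gs)$, so the identity $\ell=w+ds$ is preserved. If $\rho=g/b\le s/w$ with $g,b$ positive integers, then $h=bs-gw\ge0$ gives the ratio $\rho$. □

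**Theorem 2.** Fix a shape with $\theta>0$, and reals $\gamma\in(0,1]$ and $\varepsilon>0$. Let $\kappa=1+d\min(\gamma,\theta)$. Consider tables with $n$ rows and $\delta\le n^\gamma$ under $\mathcal{FD}_X$. Algorithm 1 handles them in time $\tilde O(n^\kappa)$. Moreover:

1. Under the combinatorial clique hypothesis, no combinatorial algorithm decides on these tables whether $t$ is true in time $O(n^{\kappa-\varepsilon})$.
2. For infinitely many $n$, there is such a table $D_0$ with the following property. Every monotone circuit that decides, from the characteristic vector of $D\subseteq D_0$, whether $t$ is true in $(D,\mathcal{FD}_X)$ has $\Omega(n^{\kappa-\varepsilon})$ gates.

*Proof.* The upper bound is Theorem 1. Choose a positive rational $\rho\le\min(\gamma,\theta)$ with $1+d\rho>\kappa-\varepsilon/2$, and take the pattern of Lemma 7. The tables of Lemma 6 satisfy $\delta\le N^s\le n^\gamma$. Since $\ell=w(1+d\rho)$, we have
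$$n^{\kappa-\varepsilon}=O(N^{\ell-w\varepsilon/2}).$$
They are built in time $\tilde O(N^w)$, and $w\le\ell-1$. An algorithm as in (1) would therefore contradict the hypothesis.

For (2), let $D_0$ be the table built from the complete graph on $N$ vertices. For any $G$ on these vertices, the table of $G$ without its padding rows is a subset of $D_0$. By the construction in Appendix D, each bit of its characteristic vector is a disjunction of conjunctions of edge variables. These formulas have total size $O(N^w)$. So a monotone circuit for $D_0$ yields one for $\ell$-clique with $O(N^w)$ more gates, and the bound of [2] applies. □

### 5.3 The Case of False Tuples

On consistent tables $\delta=1$, so true tuples are recognized in near-linear time. False tuples behave differently, because adding one tuple can set off many conflicts. The next result shows that, under the hypothesis, $\delta(\Delta_t)$ cannot be replaced by $\delta(\Delta)$ in Theorem 1(3) for combinatorial algorithms.

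**Proposition 1.** Assume the combinatorial clique hypothesis, and fix a shape with $\theta>0$. There are a tuple $t'$ and an acyclic set of dependencies, with $\mathrm{cost}(n,\delta)=O(n^{1+d\theta})$, for which the following holds. For every $\varepsilon>0$, no combinatorial algorithm decides whether $t'$ is false in time $O(n^{1+d\theta-\varepsilon})$, even on consistent tables.

*Proof.* Add attributes $H$ and $J$, and use the dependencies
$$H\to J,\qquad C_jJ\to B_j\ \ (1\le j\le d),\qquad X\to A,\qquad E\to A.$$
Apart from $X\to A$, their exponents in Figure 1 are at most $3/2\le1+d\theta$. Take the table of Appendix D for $\rho=\theta$, and give every row the $H$-value $0$. Let $t'$ have $H$-value $0$, $J$-value $0$, $E$-value $e$ and $A$-value $a'\neq a$.

All $J$-cells of the table are null, so no rows match on $C_jJ$. No row is defined on all of $X$, and rows with an $E$-value have no $A$-value. Hence the family of the given values is already closed. The table is therefore consistent, and $t'$ is not potentially true.

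After $t'$ is appended, every $J$-set is $\{0\}$, and the columns $B_j$ fill up as in Appendix D. By $E\to A$, the row $t'$ shares its $A$-set with all left rows. If $G$ has an $\ell$-clique, some left row matches a right row. This set then contains $a$ and $a'$, so $t'$ is false by Lemma 1(2).

Otherwise, give the $A$-set $\{a'\}$ to $t'$ and the left rows, $\{a\}$ to the right rows, and $\emptyset$ to all others. This family is closed, and every set of row $t'$ has at most one element. So $t'$ is unknown. As $\ell/w=1+d\theta$, we conclude as in Theorem 2. □

## 6 Consistent Query Answering

Let $D^*$ be the set of maximal potentially true tuples, which is the table that the chase of [10] is designed to produce. Let $Q$ be the query SELECT $T$ WHERE $\Gamma$. Here $\Gamma$ is a possibly empty conjunction of comparisons of an attribute with a constant; a comparison fails on a null.

Let $\pi_T(D^*)$ consist of the restrictions to $T$ of the tuples of $D^*$ defined on $T$. Let $\mathcal{FD}_T$ consist of the dependencies $Y\to B$ of $\mathcal{FD}$ with $YB\subseteq T$. Following [10, Definition 6], the *consistent answer* consists of the tuples of $\pi_T(\sigma_\Gamma(D^*))$ that are true in $(\pi_T(D^*),\mathcal{FD}_T)$.

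Write $S_i^\Gamma(A)$ for the set of values in $S^*_i(A)$ that pass the comparisons of $\Gamma$ on $A$.

**Proposition 2.** The consistent answer to $Q$ is the union of the products $\prod_{A\in T}S^\Gamma_i(A)$ over the rows $i$ such that

- (a) $S_i^\Gamma(A)\neq\emptyset$ for every $A$ occurring in $T$ or in $\Gamma$, and
- (b) $|S^*_i(B)|=1$ for every $Y\to B$ in $\mathcal{FD}_T$.

For fixed $Q$, this representation is computed from $\Delta$ in time $\tilde O(\mathrm{cost}(n,\delta))$.

*Proof.* Extending a tuple preserves $\Gamma$. So, by Lemma 1, $\pi_T(\sigma_\Gamma(D^*))$ is the union of the products of the rows satisfying (a). Let $y$ belong to the product of such a row $i$.

If (b) fails for $Y\to B$, then $\pi_T(D^*)$ contains $y$ and a tuple that differs from $y$ only on $B$. Hence $y$ is inconsistent there.

Suppose that (b) holds. To each tuple of $\pi_T(D^*)$ assign the sets, on $T$, of a row in which it lies, choosing row $i$ for $y$. This family is closed for $\mathcal{FD}_T$, so it contains the least one. In the least one, the row $y$ thus has a single value on every right-hand side of $\mathcal{FD}_T$. By Lemma 2, $y$ is true.

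Finally, each stored set is filtered once, which takes time $O(n)$ in all. □

On the tables of Lemma 6, the consistent answer to SELECT $E,A$ is $\{ea\}$ if $G$ has an $\ell$-clique, and is empty otherwise. So both lower bounds of Theorem 2 also apply to deciding whether a consistent answer is empty.

## 7 Concluding Remarks

We have lowered the cost of the four-valued semantics from $O(n^3\delta^2)$ to at most $\tilde O(n^2)$, with exponents $1$, $3/2$, $5/3$, $9/5$ and $2$ according to the shapes of the left-hand sides.

The matching lower bounds have two limits. First, they concern combinatorial algorithms, under a hypothesis, and monotone circuits. We do not know whether algebraic methods can improve Theorem 1 for arbitrary cyclic dependencies, and we do not claim that Algorithm 1 yields monotone circuits of the same size. Second, they hold for one set of dependencies per shape. Other sets of the same shape may be easier, and the exact exponent of each individual set remains open.

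## Appendix A. Proof of Lemma 1

We use two constructions.

*From a closed family to a model.* For closed $S$, put $\mu_S(a)=\{i:a\in S_i(A)\}$ for $a\in dom(A)$. Then $i\in\mu_S(t_i)$. Suppose that $X\to A$ is in $\mathcal{FD}$, $j\in\mu_S(x)\cap\mu_S(a)$ and $i\in\mu_S(x)$. Then $i$ and $j$ match on $X$, so $a\in S_j(A)=S_i(A)$. Hence $\mu_S\models\Delta$.

*From a model to a closed family.* Let $\mu\models\Delta$, choose $k_i\in\mu(t_i)$, and put $S_i(A)=\{a\in dom(A):k_i\in\mu(a)\}$. Suppose that $X\to A$ is in $\mathcal{FD}$ and that $i$ and $j$ match on $X$. Then $k_i,k_j\in\mu(x)$ for some $x$ over $X$. If $a\in S_j(A)$, then $\mu(x)$ meets $\mu(a)$, so $\mu(x)\subseteq\mu(a)$ and $a\in S_i(A)$. By symmetry, $S$ is closed. In particular it contains $S^*$.

(1) If $\Delta\vdash t$, then $\mu_{S^*}(t)\ne\emptyset$, so $t$ lies in a row. If $t$ lies in row $i$, the second construction gives $k_i\in\mu(t)$ for every $\mu\models\Delta$.

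(2) We have $\mu_{S^t}\models\Delta$ and $n+1\in\mu_{S^t}(t)$. So every $a\in t^+$ belongs to a set of row $n+1$. Conversely, let $a\in S^t_{n+1}(A)$, $\mu\models\Delta$ and $k\in\mu(t)$. Then $\mu\models\Delta_t$. The second construction with $k_{n+1}=k$ gives $k\in\mu(a)$. Hence $a\in t^+$.

(3) If $X\to A$ is in $\mathcal{FD}$ and $x$ over $X$ lies in row $i$, then $\{a:\Delta\vdash xa\}=S^*_i(A)$, by (1) and closedness. If $x$ lies in no row, this set is empty. It remains to show that such a dependency and such an $x$ exist when $|S_i^*(A)|\ge2$. If they did not, row $i$ would match no row on any left-hand side of a dependency into $A$. Shrinking $S^*_i(A)$ to the value given in $t_i$, or to $\emptyset$ if there is none, would leave a closed family. This contradicts minimality. □

## Appendix B. Proof of Lemma 2

Let $F=F_i(T)$. Extend $S^*$ by a row $n+1$ whose $A$-set is $S^*_i(A)$ for $A\in F$, is $\{t.A\}$ for $A\in T\setminus F$, and is empty otherwise. Each of these sets is contained in the corresponding set of row $i$.

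This family is closed for $\Delta_t$. Indeed, let $X\to A$ be in $\mathcal{FD}$, and let row $n+1$ match a row $j\le n$ on $X$. Then $X\subseteq T\cup F$, and $i$ matches $j$, so $S^*_j(A)=S_i^*(A)$. If this set is nonempty, then $A\in F$. If it is empty, so is the $A$-set of row $n+1$. In both cases rows $j$ and $n+1$ have the same $A$-set. Hence the family contains $S^t$.

Conversely, the first $n$ rows of $S^t$ form a closed family for $\Delta$, so they contain $S^*$. We show that $S^t_{n+1}(A)\supseteq S_i^*(A)$ for $A\in F$, by induction on the construction of $F$. Suppose that $A$ is added because of $X\to A$. For each $B\in X$, the set $S^t_{n+1}(B)$ meets $S^*_i(B)$, either through $t.B$ or by the induction hypothesis. So rows $n+1$ and $i$ match on $X$ in $S^t$, which gives the inclusion.

By Lemma 1(2), $t^+$ consists of the constants of $t$ and the sets $S_i^*(A)$ for $A\in F$. Since $t$ lies in row $i$, it is potentially true, and $t.A\in S_i^*(A)$ for $A\in T$. The lemma follows. □

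## Appendix C. Proof of Lemma 5

By Lemma 3, there are $\tilde O(n)$ versions and $\tilde O(n)$ list entries, and no list is longer than $\delta$. We index versions by their labels and by $z(i)$, and list entries by label and by value.

The graphs below are unions of *parts*. Distinct parts share only sources and targets, so every path stays within one part. Thus (L1) can be checked part by part.

### C.1 Two Tools

*Neighbour sets.* For a label $h$ of column $B$, let $nb(h)$ be the set of labels $p$ of that column whose list meets $V_B(h)$. One such set can be maintained, from any moment on, in total time $\tilde O(n)$. Initialize it by scanning all entries. When a value $b$ enters $V_B(h)$, scan the labels whose list contains $b$. When $b$ enters another list, test whether $b\in V_B(h)$. Each entry is examined a bounded number of times.

*Candidates.* Each edge below comes from a *candidate*. This is a version, a list entry, a version together with entries of its lists, or a pair of versions. A candidate is generated once, when its last ingredient appears or when its part is started.

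A candidate may wait for a bounded number of events of the form "$p$ enters $nb(h)$" or "this list exceeds a given length". These events are irreversible. We file the candidate under them in a dictionary and examine it again when one occurs. The time is therefore $\tilde O(1)$ per candidate, plus the cost of the neighbour sets and of the scans mentioned below.

### C.2 The Case $\theta=0$

If $d=0$, use the edges $i^-\to z(i)\to i^+$.

If $X=\{B\}$ with $B$ derived, use the edges $i^-\to(p,1)$ and $(p,2)\to i^+$ for each version $(i;p)$. Add the edges $(p,1)\to b\to(p,2)$ for each $b\in V_B(p)$.

In both cases, paths correspond exactly to matching versions, and the cost is $\tilde O(n)$.

### C.3 Short Lists

From now on $\theta>0$. Let $\tau=\lceil n^\theta\rceil$. A label of a derived column of $X$ is *heavy* once its list is longer than $\tau$. There are $\tilde O(n^{1-\theta})$ heavy labels.

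For each version $(i;p_1,\dots,p_d)$ and each choice of $b_r$ among the first $\tau$ entries of $V_{B_r}(p_r)$, for $r=1,\dots,d$, add the edges
$$i^-\to(z(i),b_1,\dots,b_d)\to i^+ .$$
This part satisfies (L1). It provides a path for any two matching versions that have no heavy label.

To generate the candidates, scan the versions with label $p$ whenever one of the first $\tau$ entries of the list of $p$ appears. Each version is scanned at most $d\min(\delta,\tau)$ times. The total cost is $\tilde O(n\min(\delta,\tau)^d)$, which is within the claimed bound.

All remaining parts are started only after a heavy label has appeared. In that case $\delta>n^\theta$, so we may spend $\tilde O(n^{1+d\theta})$ on them. We maintain $nb(h)$ for every heavy $h$, at total cost $\tilde O(n^{2-\theta})$. This is affordable when $d\le2$, because then $(d+1)\theta\ge1$, and also when $d\geq3$, because then the budget is $\tilde O(n^2)$. It remains to provide paths for matching versions of which at least one has a heavy label.

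### C.4 One Derived Attribute, with Base Attributes

For each heavy $h$, add a part with the edges

- $i^-\to z(i)$ for each version $(i;h)$;
- $z(j)\to j^+$ for each version $(j;p)$ with $p\in nb(h)$.

Its paths correspond exactly to the matching pairs $(i;h),(j;p)$. There are $\tilde O(n^{1/2})$ parts with $\tilde O(n)$ candidates each, so the cost is $\tilde O(n^{3/2})$.

### C.5 Two Derived Attributes, No Base Attribute

Write $B,C$ for the derived attributes. We describe the parts for heavy $B$-labels. The same parts are also built with $B$ and $C$ exchanged.

For a heavy $B$-label $h$ and a base value $z$, let $\mathcal G(h,z)$ be the part with the edges

- $i^-\to(q,1)$ for each version $(i;h,q)$ with $z(i)=z$;
- $(q,1)\to c\to(q,2)$ for each $C$-label $q$ and each $c\in V_C(q)$;
- $(q,2)\to j^+$ for each version $(j;p,q)$ with $z(j)=z$ and $p\in nb(h)$.

A path in this part has the form $i^-\to(q,1)\to c\to(q',2)\to j^+$. It exists exactly when there are matching versions $(i;h,q)$ and $(j;p,q')$ with base value $z$ and with $c\in V_C(q)\cap V_C(q')$. The part has $\tilde O(n)$ candidates.

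Here the only base value is the empty tuple. We build this part for each of the $\tilde O(n^{2/3})$ heavy labels, at total cost $\tilde O(n^{5/3})$.

### C.6 Two Derived Attributes, with Base Attributes

There are now $\tilde O(n^{3/5})$ heavy labels. Let $\sigma=\lceil n^{1/5}\rceil$, and call a $C$-label *long* once its list is longer than $\sigma$. There are $\tilde O(n^{4/5})$ long labels. We maintain their neighbour sets at total cost $\tilde O(n^{9/5})$.

Call a base value *frequent* if more than $n^{4/5}$ rows have it. There are at most $n^{1/5}$ frequent values, and they are known at the start. We build the following parts, and also those with $B$ and $C$ exchanged.

(a) For each heavy $B$-label $h$ and each frequent $z$, the part $\mathcal G(h,z)$. These have $\tilde O(n^{3/5}\cdot n^{1/5}\cdot n)$ candidates in all.

(b) For each heavy $B$-label $h$, a part with the edges

- $i^-\to(z(i),c)$ for each version $(i;h,q)$;
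- $(z(j),c)\to j^+$ for each version $(j;p,q)$ with $p\in nb(h)$.

In both cases $c$ ranges over the first $\sigma$ entries of $V_C(q)$. These parts have $\tilde O(n^{3/5}\cdot n\sigma)$ candidates in all, generated as in C.3.

(c) For each pair of versions $(i;h,q)$ and $(j;p,q')$ with the same non-frequent base value, an edge $i^-\to j^+$. It is added once both of the following hold:

- $h$ is heavy and $p\in nb(h)$;
- $q$ is long and $q'\in nb(q)$, or $q'$ is long and $q\in nb(q')$.

A version is paired with the versions of at most $n^{4/5}$ rows, so there are $\tilde O(n^{9/5})$ candidates.

Every path in these parts joins two rows with matching versions, which gives (L1). For (L2), take two matching versions with a heavy label. By symmetry they are $(i;h,q)$ and $(j;p,q')$ with $h$ heavy. If their base value is frequent, (a) gives a path. If neither $q$ nor $q'$ is long, (b) gives a path. In all other cases, (c) gives an edge. The total cost is $\tilde O(n^{9/5})$.

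### C.7 Three or More Derived Attributes

Use the *all-pairs graph*. Maintain the neighbour sets of all labels, of which there are $n$ per column. Each pair of versions with the same base value is a candidate. It yields the edge $i^-\to j^+$ once, in each of the $d$ columns, one of its two labels is a neighbour of the other.

The edges correspond exactly to matching versions, so this is a link graph by itself, for any shape. Its cost is $\tilde O(n^2)$. As a row has at most $1+d\log_2n$ versions, the cost depends only polynomially on the size of the dependency. □

## Appendix D. Proof of Lemma 6

For $Y\subseteq I$, a *$Y$-clique* is a map from $Y$ to the vertices of $G$ that sends distinct elements to adjacent vertices. Thus $G$ has an $\ell$-clique exactly when there is an $I$-clique. The table has the following rows. Cells not mentioned are null, and $Z$ is omitted if absent.

- A *left row* for each $L$-clique $\alpha$, with $E=e$, $Z=\alpha|_{K_0}$ and $C_j=(0,\alpha|_{L_j})$ for all $j$.
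- A *right row* for each $M$-clique $\beta$, with $A=a$, $Z=\beta|_{K_0}$ and $C_j=(1,\beta|_{M_j})$ for all $j$.
- For each $j$ and each $(L_j\cup K_j)$-clique $\varphi$, a *helper row* with $C_j=(0,\varphi|_{L_j})$ and $B_j=\varphi|_{K_j}$.
- For each $j$ and each $(M_j\cup K_j)$-clique $\psi$, a *helper row* with $C_j=(1,\psi|_{M_j})$ and $B_j=\psi|_{K_j}$.

There are at most $(2d+2)N^w$ such rows, and they are found in time $\tilde O(N^w)$. We reach exactly this number by adding *padding rows*, each holding only a fresh $E$-value. They play no role below.

*The least closed family.* The attribute $C_j$ is base. So the $B_j$-set of a row with a $C_j$-value consists of the $B_j$-values of the helper rows with that $C_j$-value. It has at most $N^s$ elements. A row without a $C_j$-value has an empty $B_j$-set. Every $A$-set is contained in $\{a\}$. Hence $\delta\le N^s$.

A helper row matches no row on $X$. Indeed, if $d\ge2$ one of its $B$-sets is empty, and if $d=1$ its $Z$-set is empty.

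If a left row matches a right row on $X$, then $t=ea$ lies in that left row. If no such pair exists, giving the $A$-set $\{a\}$ to the right rows and $\emptyset$ to all other rows yields a closed family. Then $t$ lies in no row.

No left-hand side is contained in $EA$, so an appended row $t$ matches no row. By Lemma 1(2), $t$ is never potentially false. Thus $t$ is true if some left row matches some right row, and unknown otherwise.

*Matches are cliques.* The rows of $\alpha$ and $\beta$ match on $X$ exactly when $\alpha|_{K_0}=\beta|_{K_0}$ and, for every $j$, there exist

- an $(L_j\cup K_j)$-clique $\varphi_j$ extending $\alpha|_{L_j}$, and
- an $(M_j\cup K_j)$-clique $\psi_j$ extending $\beta|_{M_j}$,

with $\varphi_j|_{K_j}=\psi_j|_{K_j}$. The restrictions of an $I$-clique satisfy these conditions.

Conversely, suppose that they hold. Then $\alpha$ and $\beta$ agree on $K_0$. They also agree on each $L_j\cap M_j\cap K_j$, where $\alpha=\varphi_j=\psi_j=\beta$. By (P1), they have a common extension $\chi$ to $I$.

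Every element of $K_j$ belongs to $L_j$ or to $M_j$, so $\varphi_j$ and $\psi_j$ agree with $\chi$ on $K_j$. They are therefore restrictions of $\chi$. So $\chi$ is a clique on every bag, and by (P2) it is an $I$-clique. □

## References

1. M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS 2017.
2. N. Alon, R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
3. N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. *Algorithmica* 17, 1997.
4. L. Bertossi, S. Kolahi, L. V. S. Lakshmanan. Data cleaning and query answering with matching dependencies and matching functions. arXiv:1008.3743.
5. M. Bienvenu, G. Cima, V. Gutiérrez-Basulto, Y. Ibáñez-García. Combining global and local merges in logic-based entity resolution. arXiv:2305.16926.
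6. K. Deeds, T. C. Merkl, D. Paul-Pena, C. Seshadhri, V. Surianarayanan. Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints. arXiv:2612.07381.
7. P. J. Downey, R. Sethi, R. E. Tarjan. Variations on the common subexpression problem. *J. ACM* 27, 1980.
8. R. Fagin, P. G. Kolaitis, D. Lembo, L. Popa, F. Scafoglieri. A framework for combining entity resolution and query answering in knowledge bases. arXiv:2303.07469.
9. A. Z. Fan, P. Koutris, H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. arXiv:2304.14557.
10. D. Laurent, N. Spyratos. Handling inconsistencies in tables with nulls and functional dependencies. arXiv:2108.02581.
11. D. Laurent, N. Spyratos. Consistent query answering without repairs in tables with nulls and functional dependencies. arXiv:2301.03668.
12. D. Laurent, N. Spyratos. A chase-based approach to consistent answers of analytic queries in star schemas. arXiv:2505.16802.
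13. A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. SODA 2018.
14. N. Spyratos. The partition model: a deductive database model. *ACM Trans. Database Syst.* 12, 1987.
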